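# The Exact Equivalence Classes of Zero-Inflated Poisson Bayesian Networks under Unbounded Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-inflated Poisson Bayesian networks (ZIPBNs) are identifiable when every common cause is observed, which is rarely the case in single-cell data. We determine exactly which causal effects on the Poisson rates remain identifiable without this assumption. A hidden variable of arbitrary dimension may multiply all rates by arbitrarily dependent, unbounded factors with finite moments. Zero-inflation may depend nonparametrically on this variable and on upstream counts, subject to a growth bound. We show that one observational distribution determines the skeleton, the weight of every edge, and the direction of every edge that touches a node with an activating parent. It determines nothing more: all acyclic orientations of the remaining edges can generate a common distribution. Neither faithfulness nor genericity is assumed. The moment condition cannot be weakened to any finite order. If zero-inflation depends only on the hidden variable and the causal ordering is known, however, one fractional moment suffices to identify every interventional distribution.

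## 1 Introduction

This paper studies what observational count data reveal about causal structure when the counts share hidden causes. Without hidden causes, conditional independence determines a Bayesian network (BN) up to its Markov equivalence class, which has a simple graphical description (Verma & Pearl, 1990). A hidden cause of all the variables generally destroys every conditional independence, and constraint-based methods (Spirtes *et al.*, 2000) then become uninformative.

For continuous data, the usual remedy is to restrict the confounding. One may assume finitely many independent non-Gaussian confounders (Hoyer *et al.*, 2008), a low-rank confounding structure (Frot *et al.*, 2019), or no confounding between a parent and its child (Wang & Drton, 2023). Heavy tails can reveal a causal ordering in the presence of hidden variables (Gnecco *et al.*, 2021). Some restriction is unavoidable in linear models: if the errors in $\boldsymbol X=\boldsymbol B\boldsymbol X+\boldsymbol\epsilon$ may be arbitrarily dependent, then every acyclic $\boldsymbol B$ fits every distribution.

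For count data, identifiability is known for Poisson and generalized hypergeometric BNs (Park & Raskutti, 2015; Park & Park, 2019). Choi *et al.* (2020) introduced the ZIPBN and established its identifiability. Related results cover other zero-inflated families (Yu *et al.*, 2020; Choi & Ni, 2023), multiple labeled datasets (Taskin *et al.*, 2026), thinning models (Qiao *et al.*, 2024; Gao *et al.*, 2026), and semiparametric generalized linear models (Song *et al.*, 2026). These results assume causal sufficiency. Hidden confounding of discrete data has been handled by bounding the number of latent classes (Mazaheri *et al.*, 2023) or, in a Poisson log-normal model, by intervening on every node (Zhang & Li, 2026). Ni (2026) lists the intersection of discrete data, feedback, and hidden confounding among the field's open directions.

Our motivation is gene regulation. Cell size, cell cycle, cell type, and unmeasured upstream regulators affect many genes at once. Their effects are commonly modeled by gamma or log-normal factors, which are unbounded, and their dependence across genes is unknown. One would like to know whether regulation can be separated from such variation at all.

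We answer this question for the ZIPBN with a necessary and sufficient graphical criterion (Theorem 1). The criterion plays the role of the Verma–Pearl theorem, but it depends on the signs of the edges instead of on v-structures. Every pair of nodes may be confounded, including each parent and its child, and no instrument, proxy, or intervention is used. To our knowledge, this is the first characterization of its kind for zero-inflated count networks. We also identify interventional distributions (Theorem 2), obtain a uniformly consistent estimator (Corollary 2), and show that the conclusion fails when either assumption or the link function is relaxed (Proposition 1).

The closest precedents in spirit lie outside the BN literature. Feller (1943) observed that contagion and heterogeneity can produce the same count distribution. In duration models, moment conditions on a multiplicative frailty help to separate the two (Elbers & Ridder, 1982; Abbring & van den Berg, 2003). Those results use covariates and event times, whereas we observe a single vector of counts.

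## 2 Confounded zero-inflated Poisson Bayesian networks

### 2.1 Sampling model

Let $\boldsymbol X=(X_1,\dots,X_p)$ be counts indexed by $V=\{1,\dots,p\}$, and let $\prec$ be an unknown ordering of $V$. Let $\boldsymbol B=[\beta_{ji}]$ be a real matrix with $\beta_{ji}=0$ unless $i\prec j$, and write $\boldsymbol\beta_j$ for its $j$th row. Its directed acyclic graph has an edge $i\to j$ whenever $\beta_{ji}\neq0$. Write $\mathrm{Po}(x;\lambda)=e^{-\lambda}\lambda^x/x!$ and $|\boldsymbol x|=\sum_i x_i$.

Let $U$ be a hidden variable taking values in an arbitrary measurable space. We assume

$$Pr(\boldsymbol X=\boldsymbol x\mid U)=\prod_{j=1}^p\big\{\eta_j I(x_j=0)+(1-\eta_j)\mathrm{Po}(x_j;\lambda_j)\big\},\tag{1}$$

where

$$\lambda_j=W_j\exp(\boldsymbol\beta_j\cdot\boldsymbol x),\qquad W_j=W_j(U)\in(0,\infty),\qquad \eta_j=\eta_j(\boldsymbol x_{\prec j},U).\tag{2}$$

The law of $U$ and the measurable functions $W_j$ and $\eta_j$ are unknown. Raising $X_i$ by one, with the other counts held fixed, multiplies the rate of $X_j$ by $e^{\beta_{ji}}$.

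**Assumption 1.** $E W_j^k<\infty$ for all $j\in V$ and $k\ge1$.

**Assumption 2.** There are constants $C_0,\varepsilon>0$ and a variable $D=D(U)\ge0$ with $Ee^{\varepsilon D}<\infty$ such that $|\mathrm{logit}\,\eta_j|\le D+C_0|\boldsymbol x_{\prec j}|$ for all $j$ and $\boldsymbol x$.

We call a model (1)–(2) that satisfies both assumptions a *confounded ZIPBN*. The model of Choi *et al.* (2020) is the case $W_j=e^{\gamma_j}$ and $\mathrm{logit}\,\eta_j=\sum_i\alpha_{ji}x_i+\delta_j$, with constant intercepts.

Here the $2p$ intercepts may be random and arbitrarily dependent. Assumption 1 allows log-normal, inverse Gaussian, and gamma factors, so zero-inflated negative binomial networks are included. It places no restriction on $W_j$ near zero. Assumption 2 does not require the logistic form. Our target is $\boldsymbol B$, and the functions $\eta_j$ are nuisance parameters.

### 2.2 Identifiability

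An edge $i\to j$ is *activating* if $\beta_{ji}>0$ and *inhibiting* if $\beta_{ji}<0$. Let $act(j)=\{i:\beta_{ji}>0\}$ be the set of activators of $j$. We call $j$ *activated* if this set is nonempty. Let $\boldsymbol B^+=[\beta_{ji}^+]$, where $\beta^+=\max(\beta,0)$.

**Definition 1.** Two acyclic matrices are *equivalent*, written $\boldsymbol B\sim\boldsymbol B'$, if

1. $\boldsymbol B+\boldsymbol B^{\mathsf T}=\boldsymbol B'+\boldsymbol B'^{\mathsf T}$;
2. $\boldsymbol B^+=\boldsymbol B'^+$; and
3. every edge with an activated endpoint has the same direction in both.

Equivalently, $\boldsymbol B'$ is obtained from $\boldsymbol B$ by reversing some inhibiting edges between non-activated nodes.

**Theorem 1.** *If two confounded ZIPBNs with matrices $\boldsymbol B$ and $\boldsymbol B'$ generate the same distribution of $\boldsymbol X$, then $\boldsymbol B\sim\boldsymbol B'$. Conversely, for each equivalence class there is a single distribution that every matrix in the class generates in some confounded ZIPBN.*

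**Corollary 1.** *The skeleton and all edge weights are always identifiable. If every edge has an activated endpoint, then $\boldsymbol B$ is identifiable. In particular, this holds whenever each inhibited node also has an activator.*

Table 1 illustrates the criterion.

*Table 1: Examples with three nodes. The symbol $\to$ denotes activation and $\dashv$ denotes inhibition.*

| | Network | Equivalence class |
|---|---|---|
| (a) | $1\to2,\ \ 2\dashv3$ | this network only |
| (b) | $1\to2,\ \ 3\dashv2$ | this network only |
| (c) | $1\to2,\ \ 1\dashv3$ | both directions of the edge between 1 and 3 |
| (d) | $1\dashv2,\ \ 2\dashv3$ | all four orientations, including the collider |

The proof rests on the fact that a regulator's Poisson noise reaches its target but not the confounder. An edge $i\to j$ contributes a factor $e^{k\beta_{ji}x}$ to the $k$th factorial moment of $X_j$ at $X_i=x$. A confounder can imitate this factor over long ranges of $x$, so we compare different scales of $x$. Hölder's inequality takes us from the first moment to the $k$th in one model, and back in the other, at a cost of $\log k+O(1)$ in the exponential rate. If the two models disagree about $\beta_{ji}$, the round trip gains an amount linear in $k$. Repeating it makes a bounded quantity diverge. Structural zeros let us switch off the remaining nodes at a controlled cost, so they serve as naturally occurring knockouts. The full proof is in Sections A and B of the Supplementary Material.

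Theorem 1 holds for all parameter values and needs no faithfulness assumption. It does not cover effects on $\eta_j$, because these are not identifiable. For example, let $\boldsymbol B=\boldsymbol 0$, let $W_2$ be constant, and let $U$ affect both $W_1$ and $\eta_2\in[1/4,3/4]$. Replacing $\eta_2$ by $E(\eta_2\mid X_1)$ turns the confounding into a direct effect on $\eta_2$ and leaves the distribution unchanged.

### 2.3 Interventions and heavy-tailed confounding

More can be said when the excess zeros depend only on the hidden state. An intervention fixes some of the counts and removes their factors from (1).

**Theorem 2.** *Consider two models of the form (1)–(2) in which each $\eta_j\in[0,1)$ is a function of the hidden variable alone. Assumptions 1 and 2 are not imposed. Suppose the models generate the same distribution of $\boldsymbol X$.*

*(a) If they have the same ordering, and in both $EW_j^\varepsilon<\infty$ for all $j$ and some $\varepsilon>0$, then $\boldsymbol B=\boldsymbol B'$.*

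*(b) If $\boldsymbol B=\boldsymbol B'$, then they give the same distribution under every intervention.*

Part (a) allows power-law confounding and networks with no zero-inflation. Its proof, in Section C, uses Liouville's theorem.

Part (b) also combines with Corollary 1, which needs no ordering. Among confounded ZIPBNs with this type of zero-inflation, if every edge has an activated endpoint, then observational data determine the distribution resulting from every knockout experiment.

### 2.4 Estimation

Fix $p$, $\varepsilon>0$, and constants $L,L_1,L_2,\dots$. Let $\mathcal M$ be the class of confounded ZIPBNs in which $|\beta_{ji}|$, $C_0$, $Ee^{\varepsilon D}$, and $E|\log W_j|$ are at most $L$, and $EW_j^k\le L_k$ for every $k$.

**Corollary 2.** *From independent observations of $\boldsymbol X$, the pair $(\boldsymbol B+\boldsymbol B^{\mathsf T},\boldsymbol B^+)$ can be estimated consistently, uniformly over $\mathcal M$.*

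The proof is in Section D. No lower bound on the edge weights is needed. By contrast, faithfulness alone does not permit uniformly consistent estimation of causal effects under hidden confounding (Robins *et al.*, 2003).

## 3 Examples

### 3.1 Sharpness of the assumptions

**Proposition 1.** *In each of the following settings, every specified set of effects on the rates is compatible with a distribution that is also generated with no effects on the rates.*

*(i) Assumption 1 is required only for $k\le K$, for any fixed $K$.*

*(ii) In Assumption 2, $|\boldsymbol x_{\prec j}|$ is replaced by $|\boldsymbol x_{\prec j}|\log(e+|\boldsymbol x_{\prec j}|)$.*

*(iii) Both assumptions hold, but $\boldsymbol\beta_j\cdot\boldsymbol x$ in (2) is replaced by a function $f_j(\boldsymbol x_{\prec j})=O(1+|\boldsymbol x_{\prec j}|^{1/2})$.*

*Proof.* In the three cases, take $\phi(t)=(K+1)t$, $\phi(t)=t\log(e+t)$, and $\phi(t)=t^2$, respectively. In the first two cases put $f_j=\boldsymbol\beta_j\cdot\boldsymbol x$. Let $\gamma_j=\log W_j$ be independent with density $g(t)\propto e^{-\phi(|t|)}$. Compare the models

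$$\log\lambda_j=\gamma_j+f_j,\qquad 1-\eta_j=\tfrac12\min\{1,g(\gamma_j+f_j)/g(\gamma_j)\},$$

$$\log\lambda_j=\gamma_j,\qquad 1-\eta_j=\tfrac12\min\{1,g(\gamma_j-f_j)/g(\gamma_j)\}.$$

In both, the log-rate of the Poisson component has sub-probability density $\frac12\min\{g(t),g(t-f_j)\}$ given the preceding counts. Hence the two distributions of $\boldsymbol X$ coincide.

Since $\phi$ is increasing and $\phi(2t)\le4\phi(t)$, both models satisfy $|\mathrm{logit}\,\eta_j|\le D+4\phi(|f_j|)$ with $D=\log2+4\sum_j\phi(|\gamma_j|)$, and $Ee^{D/8}<\infty$. Finally, $EW_j^k$ is finite for $k\le K$ in case (i) and for all $k$ in the other cases. ∎

Case (iii) includes rates that are affine in the parents, or positive Hill functions of them with a nonzero baseline. The log-linear link in the raw counts, as used by Choi *et al.* (2020), therefore withstands confounding that these common alternatives do not.

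### 3.2 Pairs of regulators and targets

For two genes, Theorem 1 says that the presence, sign, and size of an effect are identifiable, and so is its direction if it is activating. The construction in Section B uses non-logistic functions $\eta_j$. The following example shows that an inhibiting edge can be reversed even in the original ZIPBN with random intercepts.

Fix $q\in(0,1)$ and define, on $(0,1)^2$,

$$\omega(w_1,w_2)=e^{w_1}\sum_{n\ge0}\frac{(w_2/q)^n}{n!}I(w_1\le q^n)\in[1,e^{1+1/q}].$$

Let $U=(W_1,W_2)$ have density proportional to $(1+\omega)^2/\omega$. Set $\eta_1=\eta_2=1/(1+\omega)$ and $\beta_{21}=\log q$. Integrating first over $w_1$ gives

$$\iint\omega\,\mathrm{Po}(x;w_1)\mathrm{Po}(y;w_2q^x)\,dw_1dw_2=\frac{q^{xy}}{(x+1)!\,(y+1)!}.$$

With $v(x)=\int_0^1\mathrm{Po}(x;w)\,dw$, it follows that

$$Pr(X_1=x,X_2=y)\propto\frac{q^{xy}}{(x+1)!\,(y+1)!}+v(x)I(y=0)+v(y)I(x=0)+I(x=y=0)\iint\omega^{-1}.$$

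This is symmetric in $x$ and $y$, so the mirror-image model generates the same distribution. The first term is a mixture of the auto-Poisson distributions of Besag (1974), which exist only for nonpositive interactions. This helps explain the role of signs in Theorem 1.

## Broader Impact

These results tell users of ZIPBNs which conclusions can in principle be defended against hidden variation between cells. In a purely inhibitory network, none of the directions is guaranteed by the model.

The confounder must be exogenous and must act multiplicatively on the rates. Hidden mediators, feedback, and errors in measuring the regulators are not covered. The proof of Theorem 1 uses large counts, as in identification at infinity (Chamberlain, 1986), and Corollary 2 provides neither a convergence rate nor an efficient algorithm. Reliable estimation may require very large samples.

---

# Supplementary Material

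## A. Proof of Theorem 1: Equal Distributions Imply Equivalence

We write $E[Y;\mathcal E]=E[Y\,I(\mathcal E)]$ and $(y)_k=y(y-1)\cdots(y-k+1)$. The symbol $K_k$ denotes a finite positive constant that may depend on $k$ and on the model, but not on $x$.

In a given model, put $H=(2e^D)^p\ge1$ and $c=pC_0$. Fix an integer $m\ge2$ with $EH^{2/(m-1)}<\infty$. Hölder's inequality gives, for any random variable $F\ge0$ and any $r\ge m$,

$$(EF)^r\le\big\{EH^{1/(r-1)}\big\}^{r-1}E[H^{-1}F^r],\tag{3}$$

and the first factor on the right is finite.

Let $J$ be an initial segment of the ordering and let $\boldsymbol z$ be a configuration on $J$. Since $\min(\eta,1-\eta)\ge\frac12e^{-|\mathrm{logit}\,\eta|}$, Assumption 2 gives

$$H^{-1}e^{-c|\boldsymbol z|}\prod_{l:z_l>0}\mathrm{Po}(z_l;\lambda_l)\le Pr(\boldsymbol X_J=\boldsymbol z\mid U)\le\prod_{l:z_l>0}\mathrm{Po}(z_l;\lambda_l).\tag{4}$$

The lower bound remains valid if the middle term is multiplied by $1-\eta_j$, where $j$ is the first node after $J$.

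### A.1 Comparing scales

Let $g_k(x)$, for integers $k,x\ge1$, be positive finite numbers. Put $u_k(x)=x^{-1}\log g_k(x)$, and suppose that $u_1$ is bounded above.

We call $b$ an *upper slope* of $g$ if there is a constant $C$ with the following property. For every sufficiently large $k$, and every $x$ above a threshold depending on $k$, there is an $x'\ge x$ with

$$u_k(x)\le u_1(x')+kb+C.$$

We call $b$ a *lower slope* if, with the same quantifiers,

$$u_k(x')\ge u_1(x)+kb-\log k-C.$$

**Lemma 1.** *No lower slope exceeds an upper slope.*

*Proof.* Suppose $b'>b$ are lower and upper slopes, respectively, with a common constant $C$. Fix a large $k$ such that $k(b'-b)-\log k-2C\ge1$. For every large $x$ there are $x''\ge x'\ge x$ with

$$u_1(x'')\ge u_k(x')-kb-C\ge u_1(x)+1.$$

Iterating contradicts the upper bound on $u_1$. ∎

The next two lemmas find slopes of arrays that depend only on the distribution of $\boldsymbol X$.

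**Lemma 2.** *Let $i\prec j$. Let $S$ be a set of predecessors of $j$ such that $i\notin S$ and $act(i)\cup act(j)\subseteq S\cup\{i\}$. Define*

$$g_k(x)=E[(X_j)_k;\,X_i=x,\ \boldsymbol X_S=\boldsymbol 0].$$

*Then $g_k(x)$ is finite for $x\ge0$ and positive for $x\ge1$, and $u_1$ is bounded above. Moreover, $\beta_{ji}^+$ is an upper slope and $\beta_{ji}$ is a lower slope.*

*Proof.* Put $b=\beta_{ji}^+$. Given $U$ and the predecessors of $j$, the mean of $(X_j)_k$ is $(1-\eta_j)\lambda_j^k$. On the event defining $g_k(x)$ we have $\lambda_j\le W_je^{bx}$. Hence $g_k(x)\le e^{kbx}EW_j^k$, which proves finiteness and the bound on $u_1$.

For $x\ge1$ define

$$F_x=(1\wedge W_i/x)^x(1\wedge W_j),\qquad N(x)=(EF_x)^{1/x}\in(0,1].$$

*Upper estimate.* When the activators of $i$ vanish, $\lambda_i\le W_i$. Also, $\mathrm{Po}(x;\lambda)\le e^x(1\wedge\lambda/x)^x$. Using $W_j^k\le(1\wedge W_j)^{1/2}(1\vee W_j)^k$ and the Cauchy–Schwarz inequality, we get

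$$g_k(x)\le e^{kbx+x}E[(1\wedge W_i/x)^xW_j^k]\le e^{kbx}(2e)^xN(2x)^x\{E(1\vee W_j)^{2k}\}^{1/2}.$$

Thus, for each $k\ge1$ and all large $x$,

$$u_k(x)\le kb+\log N(2x)+2.\tag{5}$$

*Lower estimate.* Keep only the configuration in which $X_i=y\ge1$ and all other predecessors of $j$ vanish. By (4),

$$g_k(y)\ge e^{(k\beta_{ji}-c)y}h(y),\qquad h(y)=E[H^{-1}W_j^k\,\mathrm{Po}(y;W_i)]>0.$$

For $w>0$ and an integer $n\ge1$,

$$(1\wedge w/n)^n\le\sum_{y\ge n}(2e)^y\,\mathrm{Po}(y;w).$$

Indeed, the term $y=n$ suffices if $w\le n$, and the term $y=\lceil w\rceil$ suffices otherwise.

Take $r=mk$ and $n=rx$. Then $F_x^r\le r^n(1\wedge W_i/n)^nW_j^k$, so (3) gives

$$\{N(x)/r\}^n\le K_k\sum_{y\ge n}(2e)^yh(y).$$

If $h(y)\le\{N(x)/(4er)\}^y$ held for all $y\ge n$, the right side would be at most $2K_k\{N(x)/(2r)\}^n$. This is impossible for large $x$. So for each $k\ge1$ and all large $x$, there is a $y\ge x$ with

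$$u_k(y)\ge k\beta_{ji}+\log N(x)-\log k-c-\log(4em).\tag{6}$$

For the upper slope, combine (5) with the case $k=1$ of (6), applied at $2x$. For the lower slope, combine the case $k=1$ of (5) with (6), applied at $2x$. ∎

**Lemma 3.** *Let $i\ne j$ with $\beta_{ij}\le0$ and $\beta_{ji}\le0$, and put $s=\beta_{ij}+\beta_{ji}$. Let $g_k(x)$ be the probability that $X_i=x$, $X_j=k$, and all other counts vanish. Then $s$ is a lower slope. If $\beta_{ij}=0$, then $s$ is also an upper slope.*

*Proof.* Here $0<g_k(x)\le1$. By (4),

$$e^{-c(x+k)}E[H^{-1}\Pi(x,k)]\le g_k(x)\le E\,\Pi(x,k),$$

where

$$\Pi(x,k)=\frac{W_i^xW_j^k}{x!\,k!}\exp\big(sxk-W_ie^{\beta_{ij}k}-W_je^{\beta_{ji}x}\big).$$

Both coefficients are nonpositive and $(kx)!\le k^{kx}(x!)^k$, so

$$\Pi(kx,k)\ge e^{sk^2x}k^{-kx}\,\Pi(x,1)^k/k!.$$

For $k\ge m$, inequality (3) now yields $g_k(kx)\ge K_k^{-1}e^{sk^2x-ckx}k^{-kx}g_1(x)^k$. For large $x$, therefore,

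$$u_k(kx)\ge u_1(x)+ks-\log k-c-1.$$

If $\beta_{ij}=0$, direct comparison gives

$$\Pi(x,k)^m\le m^{mx}e^{sm(k-1)x}W_j^{mk-1}\Pi(mx,1).$$

Take $m$th roots and expectations, and apply Hölder's inequality:

$$g_k(x)\le m^xe^{s(k-1)x}\big\{E[H^{-1}\Pi(mx,1)]\big\}^{1/m}\big\{E(HW_j^{mk-1})^{1/(m-1)}\big\}^{(m-1)/m}.$$

The last factor is finite by the Cauchy–Schwarz inequality, Assumption 1, and the choice of $m$. For large $x$, therefore,

$$u_k(x)\le u_1(mx)+ks+(\log m+c-s+1).\qquad∎$$

### A.2 Weights and activating edges

Let $M$ and $M'$ be confounded ZIPBNs that generate the same distribution. Quantities belonging to $M'$ carry a prime.

**Step 1: every activating edge of either model respects both orderings.** Suppose $i_0\to j_0$ is activating in $M$, but $j_0\prec'i_0$. Let $T$ consist of $j_0$ and all nodes from which $j_0$ can be reached along activating edges of $M$. Let $i$ be the last element of $T$ under $\prec'$. Since $i_0\in T$, we have $i\ne j_0$, so $i$ activates some $j\in T$ in $M$.

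Put $S=\{act(i)\cup act(j)\}\setminus\{i\}\subseteq T$, and define $g$ as in Lemma 2. That lemma, applied to $M$, shows that $\beta_{ji}>0$ is a lower slope.

In $M'$, all of $S\cup\{j\}$ precedes $i$. Hence, for $x\ge1$,

$$g_k(x)=E[(X_j)_k(1-\eta_i')\mathrm{Po}(x;\lambda_i');\,\boldsymbol X_S=\boldsymbol 0].$$

We have $\mathrm{Po}(x;\lambda)^2\le4^x\mathrm{Po}(2x;\lambda)\mathrm{Po}(0;\lambda)$ and $\{(X_j)_k\}^2\le X_j\cdot X_j^{2k-1}$. The Cauchy–Schwarz inequality gives

$$g_k(x)^2\le4^xg_1(2x)\,E[X_j^{2k-1};\,X_i=0,\ \boldsymbol X_S=\boldsymbol 0].$$

The last expectation is finite, because it is a linear combination of $g_1(0),\dots,g_{2k-1}(0)$. So $u_k(x)\le u_1(2x)+1$ for large $x$, and $0$ is an upper slope. This contradicts Lemma 1. The same argument applies with the models interchanged.

**Step 2: $\boldsymbol B^+=\boldsymbol B'^+$.** Otherwise, by symmetry, we may assume $\beta_{ji}'>\beta_{ji}^+$ for some $i$ and $j$. Let $S$ consist of all activators of $i$ or $j$ in either model, except $i$ itself. By Step 1, $S\cup\{i\}$ precedes $j$ in both orderings. Lemma 2 therefore applies to the same array in both models. It makes $\beta_{ji}'$ a lower slope and $\beta_{ji}^+$ an upper slope, contradicting Lemma 1.

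**Step 3: $\boldsymbol B+\boldsymbol B^{\mathsf T}=\boldsymbol B'+\boldsymbol B'^{\mathsf T}$.** Step 2 settles pairs joined by an activating edge. For any other pair, the coefficients in both models are nonpositive. If the two sums differ, we may assume that $s=\beta_{ij}+\beta_{ji}$ is less than $s'=\beta_{ij}'+\beta_{ji}'$. By acyclicity, we can label the pair so that $\beta_{ij}=0$. Lemma 3 makes $s$ an upper slope and $s'$ a lower slope of the same array, again contradicting Lemma 1.

### A.3 Inhibiting edges with an activated endpoint

By Steps 2 and 3, the two matrices differ only by reversals of inhibiting edges. Call a reversed edge *bad* if it has an activated endpoint, and suppose a bad edge exists. We choose nodes $i,j,l$, a set $S$, and a number $\rho\in(0,\infty]$ according to two cases.

*Case A: the endpoints of some bad edge have different rows in $\boldsymbol B^+$.* Name these endpoints $j,l$ and choose $i$ so that $\beta_{li}^+>\beta_{ji}^+$. Interchange the models if necessary, so that $j\to l$ in $M$. Put $S=act(j)\setminus\{i\}$ and $\rho=\infty$.

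*Case B: the endpoints of every bad edge have equal rows in $\boldsymbol B^+$.* Choose a bad edge $j\to l$ of $M$ with $j$ as early as possible under $\prec$. Every parent of $j$ in $M$ is then a parent of $j$ in $M'$, since otherwise a bad edge would start earlier. Choose $i\in act(j)=act(l)$, and let $S$ consist of the other parents of $j$ in $M$. Put $\rho=\operatorname{ess\,sup}W_l/W_j$.

In both cases:

- the nodes $i,j,l$ are distinct, with $j\to l$ in $M$ and $l\to j$ in $M'$;
- $a=\beta_{li}=\beta'_{li}$ is positive;
- $S$ precedes $j$ in both orderings, and $act(j)\subseteq S\cup\{i\}$.

Let $q=e^{\beta_{lj}}=e^{\beta_{jl}'}<1$, and define

$$G_y(\theta,x)=E[\theta^{X_l};\,X_i=x,\ X_j=y,\ \boldsymbol X_S=\boldsymbol 0].$$

Put $\theta_1=1+1/(q\rho)$, with $1/\infty=0$. Since $q<1$, we can choose $\theta$, and then $r>1$, such that

$$1+\frac1{q^2\rho}<\theta<\frac{\theta_1}{q},\qquad(q\theta)^r\le\theta_1.$$

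We derive incompatible bounds on $G_2(\theta,x)$ as $x\to\infty$.

*A bound on $G_1$.* We claim that $G_1(\theta_1,x)\le e^{O(x)}$. If $\rho=\infty$, then $\theta_1=1$ and the claim is immediate. Otherwise we are in Case B. In $M$, on the event defining $G_1$, we have $\lambda_j=W_je^{ax}$ and $\lambda_l\le qW_le^{ax}\le q\rho\lambda_j$. Given $U$ and the predecessors of $l$, the mean of $\theta_1^{X_l}$ is thus at most $e^{(\theta_1-1)\lambda_l}\le e^{\lambda_j}$. Given $U$ and the predecessors of $j$, the probability that $X_j=1$ is at most $\lambda_je^{-\lambda_j}$. Hence $G_1(\theta_1,x)\le e^{ax}EW_j$.

*An upper bound on $G_2$.* In $M'$, the nodes $i$ and $l$ and the set $S$ all precede $j$. When $X_i=x$ and $\boldsymbol X_S=\boldsymbol 0$, we have $\lambda_j'\le W_j'e^{ax}q^{X_l}$. The conditional probability that $X_j=2$ is $\lambda_j'/2$ times the conditional probability that $X_j=1$. By Hölder's inequality,

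$$\begin{aligned}G_2(\theta,x)&\le e^{ax}E[W_j'(q\theta)^{X_l};\,X_i=x,\ X_j=1,\ \boldsymbol X_S=\boldsymbol 0]\\&\le e^{ax}\|W_j'\|_{r/(r-1)}\,G_1(\theta_1,x)^{1/r}\le e^{O(x)}.\end{aligned}\tag{7}$$

*A lower bound on $G_2$.* In $M$, keep only the configuration in which $X_i=x$, $X_j=2$, and all other predecessors of $l$ vanish. By (4),

$$G_2(\theta,x)\ge e^{-c(x+2)}E\Big[H^{-1}\mathrm{Po}(x;W_ie^{2\beta_{ij}})\,\mathrm{Po}(2;W_je^{\beta_{ji}x})\exp\{(\theta-1)q^2W_le^{ax}\}\Big].$$

There are a constant $\kappa>0$ and an event of positive probability on which $H$ and all $W_v^{\pm1}$ are bounded and, uniformly for large $x$,

$$(\theta-1)q^2W_le^{ax}-W_je^{\beta_{ji}x}\ge\kappa e^{ax}.$$

In Case A, this follows from $a>\beta_{ji}$ and $\theta>1$. In Case B, it follows from $a=\beta_{ji}$ and $(\theta-1)q^2\rho>1$. Restricting the expectation to this event gives

$$G_2(\theta,x)\ge\exp\{\kappa e^{ax}-O(x\log x)\},$$

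which contradicts (7). No bad edge exists, and so $\boldsymbol B\sim\boldsymbol B'$. ∎

## B. Proof of Theorem 1: One Distribution for Each Class

We use an inclusion–exclusion construction in the spirit of Shearer (1985), applied to auto-Poisson weights.

Fix an equivalence class. Let $A$ be its set of activated nodes, and let $R=V\setminus A$. For $j,l\in R$, put

$$s_{jl}=\beta_{jl}+\beta_{lj}\le0,\qquad a_j(\boldsymbol x)=\sum_{i\in A}\beta_{ji}x_i\le0.$$

These quantities, and the rows $\boldsymbol\beta_j$ for $j\in A$, are common to the whole class. Choose $\sigma\ge0$ with $|s_{jl}|\le\sigma$ for all $j,l\in R$. Let $\psi(0)=1$ and $\psi(n)=\tau/(n+1)!$ for $n\ge1$, where $0<\tau<1/(4e)$ is small enough that

$$\Big\{\sum_{n\ge0}\psi(n)e^{\sigma n}\Big\}^p\le\frac43.\tag{8}$$

For $J\subseteq R$, let $Z=\{l\in J:x_l=0\}$ and define

$$\Phi_J(\boldsymbol x)=\sum_{\boldsymbol n}(-1)^{\#\{l\in Z:\,n_l>0\}}\prod_{l\in J}\psi(n_l)e^{n_la_l(\boldsymbol x)}\prod_{l,v\in J,\ l<v}e^{s_{lv}n_ln_v}.$$

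The sum runs over nonnegative integer vectors on $J$ that agree with $\boldsymbol x$ on $J\setminus Z$. In particular, $\Phi_\emptyset=1$.

The *leading term*, $\boldsymbol n=\boldsymbol x_J$, is positive. By (8), the absolute values of the other terms sum to at most one third of it. Hence $\Phi_J>0$. For $j\in R\setminus J$ we also have

$$\sum_{x_j\ge0}\Phi_{J\cup\{j\}}(\boldsymbol x)=\Phi_J(\boldsymbol x),\tag{9}$$

because the terms with $x_j=0$ and $n_j>0$ cancel those with $x_j>0$.

We show that every matrix in the class generates

$$P(\boldsymbol x)=\Phi_R(\boldsymbol x)\prod_{j\in A}\Big\{\tfrac12I(x_j=0)+\tfrac12\mathrm{Po}(x_j;e^{\boldsymbol\beta_j\cdot\boldsymbol x})\Big\}.$$

Fix a member $\boldsymbol B$ and a topological ordering $\prec$ of its graph. For $j\in R$, let $J=\{l\in R:l\prec j\}$ and $Q_j=\Phi_{J\cup\{j\}}/\Phi_J$. Each $a_l$ involves only parents of $l$, so $Q_j$ depends only on $x_j$ and $\boldsymbol x_{\prec j}$. By (9), it is a probability mass function in $x_j$. Moreover, $\prod_{j\in R}Q_j=\Phi_R$.

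Let $c_{\boldsymbol n}$ be the $\boldsymbol n$th term of $\Phi_J$ divided by its leading term, and let $t_{\boldsymbol n}=\exp(\sum_{l\in Z}s_{jl}n_l)\in(0,1]$. Since $s_{jl}=\beta_{jl}$ for $l\in J$, we obtain, for $x_j=y\ge1$,

$$Q_j=\frac{\tau e^{y\boldsymbol\beta_j\cdot\boldsymbol x}}{(y+1)!}\,\frac{\sum_{\boldsymbol n}c_{\boldsymbol n}t_{\boldsymbol n}^y}{\sum_{\boldsymbol n}c_{\boldsymbol n}}=\int_0^1\tau h_j(w,\boldsymbol x_{\prec j})\frac{(we^{\boldsymbol\beta_j\cdot\boldsymbol x})^y}{y!}\,dw,\tag{10}$$

where

$$h_j(w,\boldsymbol x_{\prec j})=\frac{\sum_{\boldsymbol n}c_{\boldsymbol n}t_{\boldsymbol n}^{-1}I(w\le t_{\boldsymbol n})}{\sum_{\boldsymbol n}c_{\boldsymbol n}}.$$

The leading term has $c_{\boldsymbol n}=t_{\boldsymbol n}=1$. By (8), the sum of $|c_{\boldsymbol n}|/t_{\boldsymbol n}$ over the other terms is at most $1/3$. Hence $1/2\le h_j\le2$.

For $j\in A$, set $W_j=1$ and $\eta_j=1/2$. For $j\in R$, let the $W_j$ be independent and uniform on $(0,1)$, and set

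$$1-\eta_j=\tau\,h_j(W_j,\boldsymbol x_{\prec j})\,e^{\lambda_j}.$$

Since $\lambda_j\le1$ for $j\in R$, this quantity lies in $[\tau/2,1/2]$. Both assumptions therefore hold with $U=(W_1,\dots,W_p)$.

By (10), for $j\in R$ the $j$th factor of (1), averaged over $W_j$, equals $Q_j$ at every $x_j\ge1$. Both sum to one, so they also agree at $x_j=0$. Independence of the $W_j$ shows that the model generates $P$. ∎

## C. Proof of Theorem 2

Multiply each $W_j$ by a Bernoulli$(1-\eta_j)$ variable, drawn independently given $U$, and call the product $W_j$ again. Given $\boldsymbol W$ and the preceding counts, $X_j$ is now Poisson with rate $\lambda_j=W_je^{\boldsymbol\beta_j\cdot\boldsymbol X}\ge0$. With positive probability, all the $W_j$ are positive.

We use the classical fact that a finite measure on $[0,\infty)$ is determined by its Poisson mixture (Feller, 1943). Indeed, the generating function of the mixture at $z$ is the Laplace transform of the measure at $1-z$.

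**(a)** Label the common ordering $1,\dots,p$. Suppose the $j$th rows differ, and let $i$ be the largest index at which $\beta=\beta_{ji}$ differs from $\beta'=\beta_{ji}'$.

By the fact above, $(\boldsymbol X_{<j},\lambda_j)$ has the same law in both models. So does $(\boldsymbol X_{\le i},Y)$, where

$$Y=\lambda_j\exp\Big(-\sum_{i<l<j}\beta_{jl}X_l\Big).$$

In the first model, $Y=W_je^{\beta X_i}$ on $\{\boldsymbol X_{<i}=\boldsymbol 0\}$. For complex $s$ with $0<\operatorname{Re}s<\varepsilon$, the convention $0^s=0$, and small complex $z$, we have

$$\Psi(z,s):=E[z^{X_i}Y^s;\,\boldsymbol X_{<i}=\boldsymbol 0]=E\Big[W_j^s\exp\Big\{W_i(ze^{\beta s}-1)-\sum_{l<i}W_l\Big\}\Big].$$

The right side is bounded and holomorphic in $z$ on the half-plane $\operatorname{Re}(ze^{\beta s})<1$. The second model likewise gives a bounded holomorphic extension to the half-plane $\operatorname{Re}(ze^{\beta's})<1$.

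Take $\operatorname{Im}s=\pi/(\beta-\beta')$. Then $e^{\beta s}/e^{\beta's}$ is a negative real number. The two half-planes therefore cover $\mathbb C$ and overlap in a strip containing $0$. The two extensions agree near $0$, and hence on the whole strip. By Liouville's theorem, $\Psi(\cdot,s)$ is constant.

Consequently the coefficient of $z$, namely $E[Y^s;\,X_i=1,\ \boldsymbol X_{<i}=\boldsymbol 0]$, vanishes on a line segment of values of $s$. It is holomorphic on $0<\operatorname{Re}s<\varepsilon$, so it vanishes identically. But it is strictly positive for real $s$, a contradiction.

**(b)** Label the nodes in a topological ordering of the common matrix. We show by backward induction that the law of $(\boldsymbol X_{\le j},\boldsymbol W_{>j})$ is determined. This holds for $j=p$.

For a configuration $\boldsymbol x$ and a Borel set $\mathcal S$, the sequence

$$y\mapsto Pr(\boldsymbol X_{<j}=\boldsymbol x,\ \boldsymbol W_{>j}\in\mathcal S,\ X_j=y)$$

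is the Poisson mixture of the finite measure $Pr(\boldsymbol X_{<j}=\boldsymbol x,\ \boldsymbol W_{>j}\in\mathcal S,\ W_je^{\boldsymbol\beta_j\cdot\boldsymbol x}\in\cdot\,)$. Since $\boldsymbol\beta_j$ is known, these sequences determine the law of $(\boldsymbol X_{<j},\boldsymbol W_{\ge j})$. The induction thus determines the law of $\boldsymbol W$. Together with $\boldsymbol B$, this law determines every interventional distribution. ∎

## D. Proof of Corollary 2

In each model, replace $U$ by the collection consisting of $\boldsymbol W$, $D$, and the countably many values $\eta_j(\boldsymbol x_{\prec j},U)$. This collection lies in the Polish space $(0,\infty)^p\times[0,\infty)\times[0,1]^{\mathbb N}$, and the bounds defining $\mathcal M$ make its laws tight.

Every sequence in $\mathcal M$ therefore has a subsequence along which the ordering is constant, $\boldsymbol B$ converges, and the law of $U$ converges weakly. The limit belongs to $\mathcal M$: the logit bound with $C_0=L$ defines a closed set, and the moment bounds pass to the limit by lower semicontinuity. Expression (1) is bounded and jointly continuous in $(\boldsymbol B,U)$. So the distributions of $\boldsymbol X$ converge pointwise, and hence in total variation by Scheffé's lemma.

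It follows that the set $\mathcal P$ of distributions generated by $\mathcal M$ is compact in total variation. By Theorem 1, the map $T(P)=(\boldsymbol B+\boldsymbol B^{\mathsf T},\boldsymbol B^+)$ is well defined on $\mathcal P$. The same subsequence argument shows that $T$ is continuous, and therefore uniformly continuous.

Compactness also makes $\mathcal P$ uniformly tight. Hence the empirical distribution $P_n$ of $n$ observations converges to $P$ in total variation, in probability, uniformly over $\mathcal P$. Choose $\widehat P_n\in\mathcal P$ whose distance from $P_n$ is within $1/n$ of the minimum. Then

$$\|\widehat P_n-P\|_{TV}\le2\|P_n-P\|_{TV}+1/n,$$

so $T(\widehat P_n)$ is uniformly consistent. ∎
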